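# Time-Respecting Walks Are Asymptotically Optimal for Bounded-Memory PageRank on Random Edge Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal PageRank ranks the nodes of a network using only walks that respect the order of the interactions. We ask whether an algorithm that cannot store the network can estimate static PageRank better by any other means.

Let the edges of an unweighted directed graph on $n$ nodes receive independent, identically distributed finite sets of continuous time stamps, and let the out-degrees be known. For every fixed law of these sets and fixed damping factor $\alpha$, we determine the limit of the optimal worst-case $\ell_1$ error for personalized PageRank with between $\omega(n\log^2n)$ and $n^{1+o(1)}$ bits of memory. It equals $\mathbb E[\alpha^{J+1}]$, where $J$ is the distance that a time-respecting walk can travel along an infinite path. After $T$ independently shuffled scans of the edges, the limit is $\alpha\,(1-(1-\alpha)(\mathrm e^\alpha-1)/\alpha)^T$.

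We also determine the optimal Euclidean error when the horizon is proportional to $1/(1-\alpha)$ and grows at most as a small power of $n$. This holds with up to $n^{1-\gamma}$ bits for Poisson interactions and for one random order that is replayed, and with up to $n^{1/2-\gamma}$ bits for reshuffled scans. Within such limits, the optimal speeds of pointer chasing in these three models are $1$, $2$ and $\mathrm e-1$ edges per unit of time.

**Keywords:** PageRank · Temporal networks · Streaming algorithms · Lower bounds

## 1 Introduction

Rozenshtein and Gionis [20] introduced temporal PageRank for networks that are observed as a stream of time-stamped edges. Their measure counts only time-respecting walks, and their algorithm keeps two numbers per node. They show that its expectation converges to static PageRank when the edges are sampled independently from a fixed graph. Their last experiment suggests that a few scans of the edges, each in a new random order, are enough to compute static PageRank.

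This raises two questions. How many interactions, or scans, are needed? And does an algorithm with little memory lose anything by restricting itself to time-respecting walks?

As an example, take a path $a\to b\to c$ in a large graph, and suppose that $(b,c)$ arrives before $(a,b)$. A temporal walk from $a$ has to wait at $b$ until $(b,c)$ occurs again. A general algorithm has other options. It can store samples, or compute checksums that depend on every edge and decode them later. If the order is redrawn in every scan, it also reads each edge next to different edges each time. The usual method for streaming lower bounds, which divides the edges among a few communicating players, then does not apply directly.

We show that these options give no asymptotic advantage in the worst case. On suitable layered graphs, an algorithm with bounded memory almost never finds the end of a path unless the path is time-respecting. Conversely, the PageRank mass carried by time-respecting walks can be estimated in small memory on every graph. The two bounds meet at

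$$\Phi=\mathbb E[\alpha^{J+1}],$$

where $J$ is the number of edges of an infinite path that a temporal walk can traverse before the stream ends. Throughout, graphs are unweighted, out-degrees are given, and the edges receive their sets of time stamps independently from a common law.

Our first result (Theorem 1) concerns memory slightly above $n$. For every fixed law and damping factor, the optimal $\ell_1$ error tends to $\Phi$. The law may be periodic, Poisson or bursty. For $\alpha=0.85$, the limit after ten reshuffled scans is about $0.057$, and 17 scans are necessary and sufficient to bring it below $0.01$.

Our second result (Theorem 2) concerns Euclidean error, sublinear memory and long streams. Let $L=1/(1-\alpha)$ tend to infinity with $L\le n^{\gamma/20}$, and let each edge occur $\lceil\sigma L\rceil$ times on average. With memory between $\omega(L^2\log^2n)$ and the limit below, the optimal error tends to $\mathrm e^{-c\sigma}$.

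| Stream | Speed $c$ | Memory limit (bits) |
|---|---|---|
| Poisson interactions | $1$ | $n^{1-\gamma}$ |
| Scans, reshuffled every time | $\mathrm e-1$ | $n^{1/2-\gamma}$ |
| Scans, shuffled once and replayed | $2$ | $n^{1-\gamma}$ |

In this regime, therefore, reshuffling is strictly worse than shuffling once, even when the best algorithm is used for each.

## 2 Models

### 2.1 Static PageRank

Let $G=(V,E)$ be a directed graph on $n$ nodes, without parallel edges, in which every out-degree $\deg(u)$ is positive. Self-loops are allowed. Let $h$ be a probability vector on $V$, let $\alpha\in(0,1)$, and put $L=1/(1-\alpha)$. A walk $z=(u_0,\dots,u_j)$ has length $|z|=j$ and probability $\Pr[z]=h(u_0)/\prod_{i<j}\deg(u_i)$. The personalized PageRank vector is

$$\pi(v)=\sum_{z\text{ ends at }v}(1-\alpha)\alpha^{|z|}\Pr[z].\tag{1}$$

### 2.2 Interaction Streams

An *activation law* $\mu$ is a distribution on finite subsets of $(0,T)$ under which each fixed time is included with probability zero. Every edge $f$ independently draws a set $\tau_f$ of time stamps from $\mu$. These sets are almost surely disjoint. The stream lists the interactions $(u,v,t)$, $t\in\tau_{(u,v)}$, in order of time. Three laws are of particular interest; in the last two, $T$ is an integer.

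- **Poisson interactions.** The set $\tau_f$ is a Poisson process of rate 1. This is the continuous-time form of the sampling model of [20], with equal edge weights.
- **Reshuffled scans.** Here $\tau_f=\{r-1+U_{f,r}:1\le r\le T\}$, with independent uniform $U_{f,r}\in(0,1)$. These are the random scans of [20].
- **Replayed scans.** Here $\tau_f=\{r-1+U_f:1\le r\le T\}$, with a single uniform $U_f$.

A sequence of distinct edges $f_1,\dots,f_j$ is *time-respecting* if there are times $t_1<\dots<t_j$ with $t_i\in\tau_{f_i}$. For an infinite sequence of distinct edges, let $J$ be the supremum of the lengths of its time-respecting prefixes. Define

$$\Phi=\mathbb E[\alpha^{J+1}]=\sum_{j\ge1}(1-\alpha)\alpha^j\Pr[J<j].\tag{2}$$

**Proposition 1.** *For Poisson interactions, $\Phi=\alpha\,\mathrm e^{-(1-\alpha)T}$. For reshuffled scans,*

$$\Phi=\alpha\Big(1-\frac{(1-\alpha)(\mathrm e^\alpha-1)}{\alpha}\Big)^T.$$

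*As $T\to\infty$, the ratio $J/T$ converges in probability to $c=1$ for Poisson interactions, $c=\mathrm e-1$ for reshuffled scans, and $c=2$ for replayed scans.*

*Proof.* The longest prefix is obtained by crossing each edge as early as possible. With Poisson interactions the waiting times are independent exponentials, so $J$ is Poisson with mean $T$.

With reshuffled scans, the numbers of edges crossed in the $T$ scans are independent copies of a variable $J_1$ with $\Pr[J_1\ge j]=1/j!$. Thus $\mathbb EJ_1=\mathrm e-1$ and $\mathbb E\alpha^{J_1}=1-(1-\alpha)\sum_{j\ge1}\alpha^{j-1}/j!$.

With replayed scans, $J\ge j$ exactly when $U_{f_1},\dots,U_{f_j}$ has at most $T-1$ descents. The number of descents has mean $(j-1)/2$ and variance $O(j)$. ∎

### 2.3 Bounded Memory

An *$S$-bit algorithm* has at most $2^S$ states. At each interaction it draws a new state from a distribution that depends on the old state and on the interaction. Its output $\hat\pi$ is determined by the final state. The parameters $n,\alpha,\mu$, the vector $h$ and the out-degrees are read-only inputs, and they are not charged to the memory. Computation time is unrestricted.

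For $q\in\{1,2\}$, the optimal error is

$$\operatorname{Err}_q(n,S)=\inf_{S\text{-bit algorithms}}\ \sup_{G,h}\ \mathbb E\|\hat\pi-\pi\|_q .$$

Below, the distance between two distributions is total variation distance, and mutual information $I$ is measured in bits.

## 3 Algorithms

Call a walk *temporal* if its distinct edges, listed in order of first use, form a time-respecting sequence. A temporal walk may thus reuse an edge without waiting. Let $\pi^\tau$ be the sum (1) restricted to temporal walks. This is a variant of temporal PageRank in which every walk keeps its static weight.

A walk of length $j$ has at most $j$ distinct edges, so it fails to be temporal with probability at most $\Pr[J<j]$. By (2),

$$\mathbb E\|\pi-\pi^\tau\|_2\le\mathbb E\|\pi-\pi^\tau\|_1\le\Phi.\tag{3}$$

Algorithm 1 estimates $\pi^\tau$ by growing $R$ trees of *tokens*. A token represents a walk. It stores its last node $u$, a pointer to its parent, and its own random hash function

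$$v\longmapsto \eta_0+\sum_i\eta_i\,\mathrm{bit}_i(v)\pmod{\deg(u)},$$

with independent uniform coefficients. The hash values are uniform. They are also pairwise independent, because two different nodes differ in some bit.

```
Algorithm 1. Branching temporal walks
input: the stream, number of trees R, depth k

1  repeat R times: draw u from h and call Create((u))
2  foreach interaction (u,v,t):
3      foreach token z that ends at u: Try(z,(u,v))
4  return, for each node v, the sum of (1-α)α^|z| / R
       over the tokens z that end at v

Create(z):  store a token for z with a fresh hash function
            if there are more than 2R(k+1) tokens, stop and return 0
            foreach edge f of z that leaves its last node: Try(z,f)

Try(z,(u,v)):  if |z| < k, the token hashes v to 0, and it has
               no child at v: Create(z followed by v)
```

**Proposition 2.** *Let $0<\varepsilon<1/2$ and $k=\lceil L\ln(1/\varepsilon)\rceil$. Take $R=\lceil nL/\varepsilon^2\rceil$ for $q=1$ and $R=\lceil L/\varepsilon^2\rceil$ for $q=2$. For every graph and activation law, Algorithm 1 satisfies $\mathbb E\|\hat\pi-\pi\|_q\le\Phi+3\varepsilon$. For fixed $\varepsilon$ and $L\le n$, it uses $O(nL^2\log^2n)$ bits when $q=1$ and $O(L^2\log^2n)$ bits when $q=2$.*

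*Proof.* First ignore the limit on the number of tokens. In one tree, draw a hash function in advance for every walk. Call a walk from the root *selected* if each of its steps passes the hash test. A walk $z$ is selected with probability $\Pr[z]$. By induction on length, the tokens created are exactly the selected temporal walks of length at most $k$, and each is created at the earliest possible time.

Let $Y_j$ be the number of selected walks of length $j$. These numbers form a branching process whose offspring distribution has mean 1 and, by pairwise independence, variance at most 1. Hence $\mathbb EY_j=1$ and $\operatorname{Var}Y_j\le j$.

Before division by $R$, one tree contributes a vector of Euclidean norm at most $\sum_j(1-\alpha)\alpha^jY_j$. By Jensen's inequality, its expected squared norm is at most $\sum_j(1-\alpha)\alpha^j(1+j)=L$.

Given the stream, the trees are independent. So $\hat\pi$ deviates from its conditional mean by at most $\sqrt{L/R}$ in expected Euclidean norm, and by at most $\sqrt{nL/R}$ in expected $\ell_1$ norm. The conditional mean is within $\alpha^{k+1}\le\varepsilon$ of $\pi^\tau$. With (3), the error is at most $\Phi+2\varepsilon$.

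The total number of selected walks of length at most $k$ has mean $R(k+1)$ and variance at most $R(k+1)^2k$. By Chebyshev's inequality, the limit is exceeded with probability at most $k/R\le\varepsilon$, and the error is then at most 1. Finally, each token takes $O(\log^2n)$ bits. ∎

## 4 Lower Bounds

### 4.1 Layered Graphs

The nodes are the pairs $(i,y)$ with $0\le i\le k$ and $y\in[N]$. Nodes in layer $k$ have a self-loop, and all others have out-degree $d$. A *slot of level $i$* is a triple $u=(i,y,a)$ with $1\le i\le k$, $y\in[N]$ and $a\in[d]$. It has a value $x_u\in[N]$ and holds the edge from $(i-1,y)$ to $(i,x_u)$. We use two distributions.

- In the **branching ensemble**, $d\le N/2$. Independently for each $(i,y)$, the values $x_{(i,y,1)},\dots,x_{(i,y,d)}$ form a uniform tuple of distinct elements.
- In the **matching ensemble**, $d=1$. The maps $y\mapsto x_{(i,y,1)}$ are independent uniform permutations.

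The root is $v_0=(0,y_0)$ with $y_0$ uniform. The vector $h$ is concentrated on the root, so the algorithm knows it. Let $X$ consist of $y_0$ and all values. Time stamps are attached to slots, independently of $X$. The stream may contain additional interactions that depend on $X$ only through $y_0$, such as those of the self-loops. We condition on their time stamps throughout.

For the analysis, choose $a_1,\dots,a_k\in[d]$ uniformly and independently of everything else. They define the *test path*:

$$e_i=(i,y_{i-1},a_i),\qquad y_i=x_{e_i},\qquad v_i=(i,y_i).$$

For a node $v$ in layer $j$,

$$\pi(v)=m_j\Pr[v_j=v\mid X],\quad\text{where } m_j=(1-\alpha)\alpha^j\text{ for }j<k,\quad m_k=\alpha^k.\tag{4}$$

In this section an algorithm has $S$ bits and outputs a list $\Lambda$ of at most $\kappa$ nodes. For $1\le j\le k$, let $O_j$ be the event that **$v_j\in\Lambda$ although $e_1,\dots,e_j$ is not time-respecting**. We show that $O_j$ is unlikely.

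### 4.2 Arbitrary Time Stamps

Fix disjoint sets of time stamps for all slots, and divide $(0,T)$ into $W$ consecutive *windows*. The *pattern* of a slot is the set of windows in which it occurs. Suppose that each level has at most $D$ different patterns.

Order the slots of each level. Let $C(u)$ consist of $u$ and the later slots of its level that have the same pattern. Let $X^u$ be $X$ with the values in $C(u)$ removed. Given $X^u$, the value $x_u$ is uniform on a set $A_u$. The size of this set does not depend on $X$: it exceeds $N/2$ in the branching ensemble and equals $|C(u)|$ in the matching ensemble.

Given $g>0$, call the test path *bad* if two consecutive slots on it have intersecting patterns, or if $|A_{e_i}|<g$ for some $i$.

**Proposition 3.** *In either ensemble,*

$$\Pr[O_j]\le\Pr[\mathrm{bad}]+\frac\kappa g+k\sqrt{\frac{DWS}{dg}}.$$

*Proof.* By drawing all random choices of the algorithm in advance, we may assume that it is deterministic. Let $M_s$ be its state after window $s$. For a slot $u$ and $0\le s\le W$, put $\mathcal V(u,s)=(X^u,M_1,\dots,M_s)$. Let $\Delta(u,s)$ be the distance between the law of $x_u$ given $\mathcal V(u,s)$ and the uniform law on $A_u$. This is a function of $X$, and $\Delta(u,0)=0$. It has three properties.

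**(a)** *If none of the windows $s+1,\dots,s'$ is in the pattern of $u$, then $\Delta(u,s')=\Delta(u,s)$.*

No slot of $C(u)$ occurs in these windows. The new states are therefore functions of $\mathcal V(u,s)$.

**(b)** *If $u$ and $u'$ have different levels and disjoint patterns, then $\Delta(u',s)$ is a function of $\mathcal V(u,s)$.*

Fix $X$ outside $C(u)\cup C(u')$. The two remaining blocks of values are independent, and each window involves at most one of them. The event that $M_1,\dots,M_s$ take given values is thus the intersection of a condition on the first block and a condition on the second. So the law of the second block given $\mathcal V(u',s)$ depends only on these states and on the fixed part of $X$. Both are included in $\mathcal V(u,s)$.

**(c)** *Let $\delta_u=\mathbb E[\Delta(u,W)\mid X^u]$. Then $\mathbb E[\Delta(u,s)\mid X^u]\le\delta_u$ for all $s$, and the sum of $\mathbb E\delta_u^2$ over any level is at most $DWS$.*

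The first claim follows from convexity of the distance. The inequalities of Jensen and Pinsker give $\mathbb E\delta_u^2\le I(x_u;M_1,\dots,M_W\mid X^u)$. Sum this over the slots of one level with one pattern. By the chain rule, the sum is the information between their values and $M_1,\dots,M_W$, given the rest of $X$. This is at most $WS$, and there are at most $D$ patterns.

We now follow the test path. Let $s_0=0$, and let $s_i$ be the first window after $s_{i-1}$ in the pattern of $e_i$. If there is none, put $s_i=W+1$. Let

$$Z_i=\Delta(e_i,s_i-1).$$

Let $\mathcal G_i$ be the event that $e_1,\dots,e_i$ exhibits neither of the two defects that make a path bad. By (a), $Z_1=0$. We claim that

$$\mathbb E[Z_{i+1}1_{\mathcal G_{i+1}}]\le\mathbb E[Z_i1_{\mathcal G_i}]+\sqrt{\frac{DWS}{dg}}.\tag{5}$$

Condition on $a_1,\dots,a_k$, on $y_0$, and on the values of levels below $i$. This determines $e_i$, $s_i$ and $\mathcal G_i$. Condition further on $\mathcal V(e_i,s_i-1)$, which includes those parts of $X$. The law of $y_i$ is now at distance $Z_i$ from uniform on $A_{e_i}$.

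For $y\in[N]$, write $u(y)=(i+1,y,a_{i+1})$. Let $\varphi(y)=\Delta(u(y),s_i-1)$ if the patterns of $u(y)$ and $e_i$ are disjoint, and let $\varphi(y)=0$ otherwise. By (b), the conditioning determines the whole function $\varphi:[N]\to[0,1]$.

On $\mathcal G_{i+1}$, the slot $e_{i+1}$ occurs in none of the windows $s_i,\dots,s_{i+1}-1$. So (a) gives $Z_{i+1}=\varphi(y_i)$. Replacing $y_i$ by a uniform element of $A_{e_i}$ changes the conditional expectation of $\varphi(y_i)$ by at most $Z_i$. After averaging, also over $a_{i+1}$, we obtain

$$\mathbb E[Z_{i+1}1_{\mathcal G_{i+1}}]\le\mathbb E[Z_i1_{\mathcal G_i}]+\sum_u\mathbb E[\omega_u\Delta(u,s_i-1)].$$

Here $u=(i+1,y,a)$ ranges over level $i+1$, and

$$\omega_u=\frac{1_{\mathcal G_i}\,1[y\in A_{e_i}]}{d\,|A_{e_i}|}.$$

These weights sum to at most 1, and each is at most $1/(dg)$. Both $\omega_u$ and $s_i$ are determined by $a_1,\dots,a_i$ and $X^u$. By (c) and the Cauchy–Schwarz inequality, the last sum is at most

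$$\sum_u\mathbb E[\omega_u\delta_u]\le\Big(\sum_u\mathbb E[\omega_u\delta_u^2]\Big)^{1/2}\le\sqrt{\frac{DWS}{dg}}.$$

This proves (5).

If $e_1,\dots,e_j$ is not time-respecting, then $s_j=W+1$, so $\mathcal V(e_j,s_j-1)$ determines $\Lambda$. Under the conditioning above with $i=j$, on $\mathcal G_j$, the probability that $v_j\in\Lambda$ is then at most $Z_j+\kappa/g$. Summing (5) over $i<j$ completes the proof. ∎

For Poisson interactions and reshuffled scans, $D$ grows at least exponentially with $T$, until almost every slot has its own pattern. The next two subsections remove this loss.

### 4.3 Poisson Interactions

We show that the algorithm would hardly notice if all premature occurrences of the edges of the test path were erased.

**Proposition 4.** *For Poisson interactions on the branching ensemble,*

$$\Pr[O_j]\le\frac{2\kappa}N+k\lceil T\rceil\sqrt{\frac{2S}{dN}}.$$

*Proof.* We first consider a stream made of fixed interactions together with independent rate-1 Poisson processes on fixed edges. Let $f$ be chosen uniformly among $m$ of the Poisson edges, independently of the stream, and let $t\le T$. We claim that erasing $f$ before time $t$ changes the joint law of $f$ and the state just before $t$ by at most

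$$\lceil T\rceil\sqrt{S/m}.\tag{6}$$

Divide $(0,t)$ into at most $\lceil T\rceil$ intervals of length at most 1. Consider one interval and fix the state at its start. Let $M'$ be the state at its end. For each of the $m$ edges $f'$, let $\xi_{f'}$ indicate whether it occurs in the interval. These indicators are independent, so $\sum_{f'}I(M';\xi_{f'})\le S$.

Erasing $f'$ has the same effect as conditioning on $\xi_{f'}=0$, an event of probability at least $1/\mathrm e$. If this moves the law of $M'$ by $\zeta_{f'}$, then Pinsker's inequality gives

$$I(M';\xi_{f'})\ge\frac{2}{\mathrm e\ln2}\,\zeta_{f'}^2\ge\zeta_{f'}^2.$$

The average of $\zeta_{f'}$ is therefore at most $\sqrt{S/m}$.

Now erase $f$ one interval at a time, starting with the last. At each step, the state at the start of the affected interval is independent of $f$. The later intervals are generated in the same way before and after the step. Each step thus changes the joint law by at most $\sqrt{S/m}$, which proves (6).

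Let $t_0=0$, and let $t_i$ be the first time stamp of $e_i$ after $t_{i-1}$, or $\infty$ if there is none. Then $O_j=\{v_j\in\Lambda,\ t_j=\infty\}$. Define *stream $i$* by erasing, for every $i'\le i$, the occurrences of $e_{i'}$ before $t_{i'-1}$. Stream 1 is the true stream, and the erasures do not change the times $t_i$.

To compare streams $i$ and $i+1$, condition on $a_1,\dots,a_i$, on all of $X$ except $x_{e_i}$, and on the time stamps of $e_1,\dots,e_i$. This fixes $t=\min(t_i,T)$. In stream $i$ the slot $e_i$ does not occur before $t$, so this part of the stream is independent of $(y_i,a_{i+1})$. Hence $e_{i+1}$ is independent of it and uniform among $(N-d+1)d\ge dN/2$ slots, whose edges are fixed by the conditioning.

Stream $i+1$ erases this slot before $t$, so (6) applies with $m\ge dN/2$. Given $e_{i+1}$ and the state just before $t$, the event $O_j$ has the same conditional probability in both streams. Its probability thus changes by at most $\lceil T\rceil\sqrt{2S/(dN)}$.

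Finally, use the same conditioning in stream $j$. If $t_j=\infty$, the slot $e_j$ never occurs. Then $\Lambda$ is independent of $y_j$, which is uniform on more than $N/2$ values. So $O_j$ has probability at most $2\kappa/N$ in this stream. ∎

### 4.4 Random Scans

Erasure fails for scans, since a counter detects a missing edge. We instead replace the shuffling of a hidden part of the graph by cyclic shifts. This leaves few patterns in that part, while the time stamps of the test path keep their distribution.

**Proposition 5.** *Consider the matching ensemble. Let $K\ge\max(k,T,2)$ be an integer and let $1\le\kappa\le S$. Then $\Pr[O_j]\le5/K$ in each of the following cases:*

1. *the scans are replayed and $S\le N/K^{16}$;*
2. *the scans are reshuffled and $S\le\sqrt N/K^{10}$.*

*Proof.* Divide each scan into $w=K^3$ equal windows, indexed by $\mathbb Z_w$. Then $W\le K^4$.

*Few patterns.* Consider a matching ensemble with $B\ge K^{16}S$ nodes per layer and random time stamps independent of $X$. Suppose that each level has at most $w$ patterns. Suppose also that two consecutive slots of the test path have intersecting patterns with probability at most $T/w$.

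Take $g=B/K^5$. At most $wg$ slots of a level have $|C(u)|<g$, and $e_i$ is uniform in its level given the time stamps. Hence $\Pr[\mathrm{bad}]\le kT/w+kwg/B\le2/K$. Averaging Proposition 3 over the time stamps gives

$$\Pr[O_j]\le\frac2K+\frac{\kappa K^5}B+K\sqrt{\frac{K^{12}S}B}\le\frac4K.\tag{7}$$

Replayed scans satisfy these assumptions with $B=N$. This proves case 1.

*The rotated stream.* In case 2, put $B=K^{16}S\le N$. Apart from the self-loops, the graph consists of $N$ disjoint paths. Let $H$ consist of the test path and a uniformly random set of $B-1$ other paths.

Give each slot $u$ on these paths an independent uniform colour $\chi_u\in\mathbb Z_w$. For each scan $r$ and level $i$, draw an independent uniform shift $\rho_{r,i}\in\mathbb Z_w$. In the *rotated stream*, a level-$i$ slot $u$ of $H$ occurs during scan $r$ in window

$$\chi_u+\rho_{r,i}\pmod w,$$

at an independent uniform position within that window. All other edges are reshuffled as usual. Because the shifts are independent, the $kT$ time stamps of the test path are independent and uniform in their scans.

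Condition on the set of nodes covered by $H$, and on the edges outside $H$ with their time stamps. What remains is a matching ensemble with $B$ nodes per layer, accompanied by fixed interactions. Within a level, slots of the same colour have the same pattern. So (7) holds for the rotated stream.

*Comparison with reshuffling.* For $0\le r\le T$, define *stream $r$* as the rotated stream, except that in the first $r$ scans all edges outside the test path receive fresh uniform times. Stream 0 is the rotated stream, and stream $T$ has the law of reshuffled scans.

Condition on $X$, the shifts, and the colours and time stamps of the test path. Let $Y$ consist of $H$ and the colours of its other paths. In streams $r-1$ and $r$, the state before scan $r$ has the same law and is independent of $Y$. Fix this state, and let $M'$ be the state after the scan.

Number the paths other than the test path. For each such path $z$, let $b_z\in\mathbb Z_w^k$ list the windows of its edges in scan $r$. In both streams, the vectors $b_z$ are independent, uniform, and independent of $H$. So $M'$ has the same law in both. In stream $r$, it is independent of $Y$.

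In stream $r-1$, the variable $Y$ is determined by $H$ and $b_H=(b_z)_{z\in H}$, while $H$ is independent of $(M',b)$. Therefore

$$I(M';Y)\le I(M';b_H\mid H)\le\sum_z\Pr[z\in H]\;I(M';b_z\mid b_{<z})\le\frac{BS}N.$$

For the middle inequality, expand $I(M';b_H)$ by the chain rule for each fixed $H$. Since the $b_z$ are independent, conditioning also on the earlier vectors outside $H$ can only increase each term.

By Pinsker's inequality, the laws of $(Y,M')$ in the two streams are at distance at most $\sqrt{BS/N}$. Given $(Y,M')$, the two runs continue in the same way. Summing over $r$, the probabilities of $O_j$ in the rotated and reshuffled streams differ by at most

$$T\sqrt{BS/N}\le K^9S/\sqrt N\le1/K.$$

Together with (7), this proves case 2. ∎

For $d=\kappa=1$, finding $v_k$ is the pointer chasing problem. A temporal walk solves it with $O(\log(kN))$ bits whenever the test path is time-respecting. Fix $\gamma\in(0,1/2)$, and let $k\to\infty$ with $k\le N^{\gamma/20}$ and $T\le k$. Suppose that $S\le N^{1-\gamma}$, or $S\le N^{1/2-\gamma}$ for reshuffled scans. By Propositions 4 and 5, no algorithm has worst-case success probability above $\Pr[J\ge k]+o(1)$. Pointer chasing thus has a sharp threshold at $T=k/c$ in each of the three models.

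## 5 The Optimal Error

### 5.1 Near-Linear Memory

**Theorem 1.** *As $n\to\infty$, we have $\operatorname{Err}_1(n,S)=\Phi+o(1)$ in each of the following settings.*

1. *The damping factor and the activation law are arbitrary but fixed, $S=\omega(n\log^2n)$, and $S=n^{1+o(1)}$.*
2. *The parameters $\alpha\ge1/2$ and $T$ may vary with $n$, and $S=\lceil n\log^Cn\rceil$ for a fixed $C\ge5$. Either the law is Poisson or replayed and $T+L=o(\log n/\log\log n)$, or it is reshuffled and $T+L=o(\sqrt{\log n/\log\log n})$.*

*Proof.* The upper bound follows from Proposition 2, applied with every fixed $\varepsilon$.

For the lower bound, fix $\theta\in(0,1/2)$. Use the branching ensemble with

$$k=\lceil L\ln(1/\theta)\rceil,\qquad N=\lfloor n/(k+1)\rfloor,\qquad d=\lfloor N^{1/(2k)}\rfloor,$$

and give the unused nodes self-loops. We may assume that $\|\hat\pi\|_1\le2$, since otherwise the zero vector has smaller error.

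Every positive entry of $\pi$ is at least $\nu=(1-\alpha)\alpha^kd^{-k}$. Let $\Lambda=\{v:\hat\pi(v)\ge\theta\nu\}$. In both settings $\alpha^k$ is bounded below by a positive constant. So $\Lambda$ has size at most $\kappa=2/(\theta\nu)\le n^{1/2+o(1)}$, and $\kappa/N\to0$.

Each node $v\notin\Lambda$ contributes at least $(1-\theta)\pi(v)$ to the error. The time stamps of the test path are independent draws from $\mu$, so $\Pr[v_j\notin\Lambda]\ge\Pr[J<j]-\Pr[O_j]$. By (2), (4) and $\alpha^{k+1}\le\theta$,

$$\mathbb E\|\hat\pi-\pi\|_1\ge(1-\theta)\sum_{j=1}^km_j\Pr[v_j\notin\Lambda]\ge(1-\theta)\Big(\Phi-\theta-\max_j\Pr[O_j]\Big).$$

It remains to show that $\max_j\Pr[O_j]\le\theta+o(1)$, since $\theta$ is arbitrary.

In setting 1, two independent draws from $\mu$ are almost surely finite and disjoint. The probability that they share one of $W$ equal windows therefore tends to zero as $W\to\infty$. Choose a constant $W$ for which it is at most $\theta/k$. Proposition 3, averaged over the time stamps with $g=N/2$, gives

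$$\Pr[O_j]\le\theta+\frac{2\kappa}N+k\sqrt{\frac{2DWS}{dN}}.\tag{8}$$

Here $D\le2^W$ and $dN=\Omega(n^{1+1/(2k)})$, so the last term tends to zero.

In setting 2, $d$ exceeds every fixed power of $\log n$, while $k$, $T$ and $S/N$ are at most polylogarithmic. Proposition 4 settles the Poisson case. For scans, use $w=\lceil kT/\theta\rceil$ windows per scan. Then (8) holds with $W=wT$, and with $D=w$ for replayed scans or $D=w^T$ for reshuffled scans. In the latter case, $\log D=o(\sqrt{\log n\log\log n})$ and $\log d=\omega(\sqrt{\log n\log\log n})$. The last term of (8) tends to zero in both cases. ∎

**Uniform personalization.** In setting 1, the lower bound loses at most a factor $\alpha$ if $h$ is required to be uniform. Build the layered graph on at most $\theta n$ nodes, and give every other node a single edge to the root. The new PageRank vector is at least $(1-\theta)\alpha\pi$ on the layered graph. The same proof then gives error at least $\alpha\Phi-o(1)$.

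**The cost of bounded memory.** An algorithm that stores all edges has no error after one scan. With Poisson interactions it can sum (1) over the walks whose edges have all appeared, with expected error at most $\alpha L\mathrm e^{-T}$. It reaches error $\varepsilon$ by time $\ln(L/\varepsilon)$. In setting 1, the limiting error reaches $\varepsilon<\alpha$ only at time $L\ln(\alpha/\varepsilon)$.

### 5.2 Long Streams

**Theorem 2.** *Fix $\sigma>0$ and $\gamma\in(0,1/2)$. Let $L\to\infty$ with $L\le n^{\gamma/20}$, let $T=\lceil\sigma L\rceil$, and let $S=\omega(L^2\log^2n)$. Then*

$$\operatorname{Err}_2(n,S)\longrightarrow\begin{cases}\mathrm e^{-\sigma}&\text{for Poisson interactions, if }S\le n^{1-\gamma},\\ \mathrm e^{-(\mathrm e-1)\sigma}&\text{for reshuffled scans, if }S\le n^{1/2-\gamma},\\ \mathrm e^{-2\sigma}&\text{for replayed scans, if }S\le n^{1-\gamma}.\end{cases}$$

*Proof.* Let $c$ be as in Proposition 1. Then $\alpha^{J+1}\to\mathrm e^{-c\sigma}$ in probability, so $\Phi\to\mathrm e^{-c\sigma}$. Proposition 2 gives the upper bound.

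For the lower bound, fix a small $\theta>0$. Take $d=1$, $k=\lceil(c+\theta)T\rceil$ and $N=\lfloor n/(k+1)\rfloor$, and pad the graph as before. Use the branching ensemble for Poisson interactions and the matching ensemble for scans. We have $\Pr[J<k]\to1$ and $\pi(v_k)=\alpha^k\to\mathrm e^{-(c+\theta)\sigma}$.

We may assume that $\|\hat\pi\|_2\le2$. Then $\Lambda=\{v:\hat\pi(v)\ge\theta\}$ has at most $4/\theta^2$ elements. Put $K=k=O(n^{\gamma/20})$, so that

$$\frac{\sqrt N}{K^{10}}=\Omega\big(n^{1/2-21\gamma/40}\big),\qquad\frac N{K^{16}}=\Omega\big(n^{1-17\gamma/20}\big).$$

Proposition 5 therefore applies to both kinds of scans for large $n$. For Poisson interactions, the bound of Proposition 4 is $O(n^{-3\gamma/8})$. In all cases $\Pr[O_k]\to0$, and

$$\mathbb E\|\hat\pi-\pi\|_2\ge(\alpha^k-\theta)\big(\Pr[J<k]-\Pr[O_k]\big)\longrightarrow\mathrm e^{-(c+\theta)\sigma}-\theta.$$

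Letting $\theta\to0$ completes the proof. ∎

## 6 Related Work

Time-respecting paths are a basic notion in the study of temporal networks [15]. Their use for PageRank, the sampling model and the proposal of random scans come from Rozenshtein and Gionis [20]. Algorithm 1 differs from their update rule. It is a Monte Carlo method in the spirit of [3], and we do not claim constant time per interaction. Letting a walk reuse edges that it has already seen follows Kallaugher, Kapralov and Price [17].

Das Sarma, Gollapudi and Panigrahy [9] studied PageRank on graph streams. Jin [16] and Chen et al. [6] obtained nearly tight bounds for sampling walks in one and two adversarial passes. Layered graphs like ours underlie the multi-pass lower bounds of Feigenbaum et al. [11] and Guruswami and Onak [14].

For one pass in random order, Kallaugher et al. [17] prove an $\Omega(n)$ space bound for PageRank on directed graphs. Chiplunkar et al. [7] and Assadi and Sundaresan [2] prove limits on local exploration in random or almost random streams. Chakrabarti, Cormode and McGregor [4] developed lower bounds for randomly partitioned inputs, including pointer jumping on trees.

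The closest multi-pass result is due to Chakrabarti, Ghosh, McGregor and Vorotnikova [5]. They show that reachability needs $n^{1+\Omega(1/p)}$ space for a constant number $p$ of passes over one random order, provided that the error probability is $p^{-\Omega(p)}$. They also observe that random order lets a search advance by more than one edge per pass. Our bounds concern finding the end of a path. They determine the success probability up to $o(1)$, and they allow the order to be redrawn in each pass.

Streams of independent samples were studied by Crouch et al. [8], and the related random-query model was introduced by Raz and Zhan [19]. Dinur [10] proved time-space lower bounds in that model in terms of total influence. Recent work treats correlation clustering [12] and XOR-functions [13]. We know of no earlier published sharp threshold for pointer chasing or PageRank under independent sampling or reshuffling.

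Methodologically, the induction in Proposition 3 adapts the pointer chasing arguments of Nisan and Wigderson [18] and Yehudayoff [22]. Grouping inputs by the times at which they are read is familiar from oblivious branching programs [1]. The fact behind (6), that small memory cannot monitor many rare events at once, appears in the work of Shamir [21] and Dinur [10]. The information inequality in Proposition 5 is a form of Shearer's lemma. What we add is an induction that follows the arrival times of the temporal walk, the erasure of premature interactions, and the replacement of reshuffling by hidden rotations.

## 7 Concluding Remarks

In the regimes of Theorems 1 and 2, the restriction to time-respecting walks costs nothing asymptotically in the worst case. The optimal error is the PageRank mass that these walks fail to deliver along a long path. These statements concern large worst-case graphs, and they are consistent with the faster convergence observed on real networks in [20].

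Two limitations remain. For polynomially many reshuffled scans, our lower bound stops at about $\sqrt n$ bits. Beyond that point an algorithm can track an edge of the hidden subgraph, and the comparison in Proposition 5 fails. We do not know whether the speed $\mathrm e-1$ remains optimal up to $n^{1-\gamma}$ bits. Our matching upper bound also assumes known out-degrees and a common activation law. The exact error for unknown and unequal edge rates is open.
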